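# A short convergence proof for the parameterized splitting iteration method for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Zheng showed that their parameterized splitting (PS) iteration for $(W+\imath T)u=b$ converges when $W$ and $T$ are symmetric positive definite and $\alpha>\frac12$, and they gave a formula for its spectral radius. We prove this theorem by one row operation and one Rayleigh quotient, without auxiliary lemmas or a quadratic equation. The proof needs only that $W$ be symmetric positive definite and $T$ symmetric and nonsingular. Under these assumptions the same row operation gives the whole spectrum and the exact optimal parameter, and shows that no $\alpha\in(0,\frac12]$ gives a convergent method.

**Keywords** Complex symmetric linear systems · PS iteration method · Spectral radius · Schur complement · Preconditioning

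**Mathematics Subject Classification** 65F08 · 65F10

## 1 Introduction

We are concerned with the linear system

$$(W+\imath T)(x+\imath y)=f+\imath g, \tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite, $x,y,f,g\in\mathbb R^n$ and $\imath=\sqrt{-1}$. Such systems occur, for example, in optical tomography [1] and structural dynamics [7]. Separating real and imaginary parts gives

$$A\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}W&-T\\T&W\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}. \tag{1.2}$$

Iterations for these systems include the real-valued methods of Axelsson and Kucherov [2], the MHSS and PMHSS methods of Bai, Benzi and Chen [3,4], and the GSOR method of Salkuyeh, Hezari and Edalatpour [9].

Zhang and Zheng [11] introduced the PS method. Their main result [11, Theorem 2.4] states that, for positive definite $W$ and $T$, it converges whenever $\alpha>\frac12$, and expresses the spectral radius through two Rayleigh quotients. Their proof begins with a lemma that treats three exceptional cases: the eigenvalue $\lambda=-1$, and the vanishing of either block of the eigenvector. It then eliminates one block by dividing by $\lambda+1$, and derives and solves a quadratic equation for $\lambda$. We know of no other published proof.

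Shorter arguments are available for some other splittings $M-N$, in which $N$ has a zero block row or column. Wu and Li [10, Theorem 3.4] read the spectrum off a block triangular iteration matrix. Makhdomi and Salkuyeh [8, Theorem 1] use a zero block row to obtain an eigenvalue equation that is linear in $\lambda$. These are the arguments closest to ours.

In the PS splitting no block of $N$ vanishes. Our observation is that its two block rows are nevertheless dependent. One row operation therefore reduces the problem to size $n$, and the Rayleigh quotient step used in [8,11] gives $\lambda=(p-q)/(p+q)$ with $p,q>0$. The lemma, the division and the quadratic equation all become unnecessary, and $T$ need only be symmetric and nonsingular.

Section 2 contains the proof, followed by the spectrum and the optimal parameter. Section 3 treats the preconditioned matrix. Section 4 gives two examples, one of which shows that the parameter in [11, Theorem 2.5] is not always optimal. Section 5 concludes.

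## 2 The PS iteration method

From now on, **$W$ is symmetric positive definite, $T$ is symmetric and nonsingular, and $\alpha>0$.** We write $(x;y)$ for a stacked column vector and put

$$C=TW^{-1}T,\qquad P=W+2\alpha C,\qquad Q=2\alpha C-2C-W .$$

All three matrices are symmetric, and $C$ and $P$ are positive definite. The splitting of [11] is $A=M(\alpha)-N(\alpha)$, where

$$M(\alpha)=\begin{pmatrix}P&0\\(1-\alpha)T&\frac12W\end{pmatrix},\qquad N(\alpha)=\begin{pmatrix}2\alpha C&T\\-\alpha T&-\frac12W\end{pmatrix}.$$

**The PS Iteration Method** ([11]): Starting from any $(x^{(0)};y^{(0)})\in\mathbb R^{2n}$, compute for $k=0,1,2,\dots$

$$\begin{cases}Px^{(k+1)}=f+2\alpha Cx^{(k)}+Ty^{(k)},\\[2pt] y^{(k+1)}=-y^{(k)}+2W^{-1}\big(g-\alpha Tx^{(k)}-(1-\alpha)Tx^{(k+1)}\big).\end{cases} \tag{2.1}$$

The iteration matrix is $L(\alpha)=M(\alpha)^{-1}N(\alpha)$. As for any splitting, the method converges to the unique solution of (1.2) from every initial guess if and only if $\rho(L(\alpha))<1$.

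For positive definite $T$, the next statement is [11, Theorem 2.4], with the choice of eigenvector made explicit.

**Theorem 2.1** *Let $W$ be symmetric positive definite, let $T$ be symmetric and nonsingular, and let $\alpha>\frac12$. Then the PS iteration method converges. Moreover, if $(v_1;v_2)$ is any eigenvector of $L(\alpha)$ for an eigenvalue of largest modulus, then $v_1\ne0$ and*

$$\rho(L(\alpha))=\left|\frac{2\alpha\sigma_2-2\sigma_2-\sigma_1}{\sigma_1+2\alpha\sigma_2}\right|<1,\qquad \sigma_1=\frac{v_1^*Wv_1}{v_1^*v_1},\quad \sigma_2=\frac{v_1^*TW^{-1}Tv_1}{v_1^*v_1}.$$

*Proof* By (2.1) with $f=g=0$, the matrix $L(\alpha)$ maps $(x;y)$ to $(x';y')$, where

$$Px'=2\alpha Cx+Ty,\qquad Ty'=-2\alpha Cx-Ty-2(1-\alpha)Cx'.$$

Adding these equations gives $(W+2C)x'+Ty'=0$. Since $T$ is nonsingular, we may take $z=(W+2C)x+Ty$ as a coordinate in place of $y$. The map becomes

$$Px'=Qx+z,\qquad z'=0. \tag{2.2}$$

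Let $\lambda$ be the given eigenvalue and $(v_1;z)$ the new coordinates of its eigenvector. If $\lambda\neq0$, then (2.2) gives $z=0$. Hence $v_1\ne0$ and $Qv_1=\lambda Pv_1$. Multiplying by $v_1^*$, we get

$$\lambda=\frac{2\alpha\sigma_2-2\sigma_2-\sigma_1}{\sigma_1+2\alpha\sigma_2}=\frac{p-q}{p+q},\qquad p=(2\alpha-1)\sigma_2>0,\quad q=\sigma_1+\sigma_2>0. \tag{2.3}$$

Thus $|\lambda|<1$, and the formula holds.

If $\lambda=0$, then $\rho(L(\alpha))=0$ and only the formula remains to be checked. By (2.2), all eigenvalues of $P^{-1}Q$ vanish. This matrix is similar to the symmetric matrix $P^{-1/2}QP^{-1/2}$, so $Q=0$. The first equation in (2.2) now gives $z=0$, and (2.3) follows as before. ∎

The computation (2.3) applies to every nonzero eigenvalue. So the spectrum is real, and one may take $v_1$ real and write $v_1^T$ for $v_1^*$, as in [11].

Nonsingularity of $T$ cannot be dropped. If $Ty=0$ with $y\neq0$, then (2.1) shows that $L(\alpha)$ maps $(0;y)$ to $(0;-y)$.

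**Remark 2.2** The row operation also explains the threshold $\frac12$. Applied to (2.1) with general $f$ and $g$, it gives

$$(W+2C)x^{(k)}+Ty^{(k)}=f+2TW^{-1}g\qquad(k\ge1).$$

Put $\beta=2\alpha-1$ and let $S=W+C$, the Schur complement in (1.2). Then $P=\beta C+S$ and $Q=\beta C-S$, and eliminating $y^{(k)}$ gives

$$(\beta C+S)x^{(k+1)}=(\beta C-S)x^{(k)}+2(f+TW^{-1}g)\qquad(k\ge1).$$

This is the shift-splitting iteration of Bai, Yin and Su [6] for $Sx=f+TW^{-1}g$, with the shift $\beta C$ in place of a multiple of the identity. The condition $\alpha>\frac12$ says that the shift is positive definite.

We turn to the choice of $\alpha$. The matrix $W^{-1}T$ is similar to $W^{-1/2}TW^{-1/2}$, so it has a basis of real eigenvectors $x_1,\dots,x_n$ with real nonzero eigenvalues $\mu_1,\dots,\mu_n$. Put

$$\kappa_j=1+\mu_j^{-2},\qquad \kappa_{\min}=\min_j\kappa_j,\qquad \kappa_{\max}=\max_j\kappa_j .$$

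The minimization in the next proof is the classical one for shifted splittings; see, for example, [5].

**Theorem 2.3** *Let $W$ be symmetric positive definite, $T$ symmetric and nonsingular, $\alpha>0$ and $\beta=2\alpha-1$. Counted with multiplicity, the eigenvalues of $L(\alpha)$ are $n$ zeros and the numbers*

$$\lambda_j=\frac{\beta-\kappa_j}{\beta+\kappa_j},\qquad j=1,\dots,n. \tag{2.4}$$

*The PS method converges from every initial guess if and only if $\alpha>\frac12$. Its spectral radius has the unique minimizer*

$$\alpha_{\rm opt}=\frac12+\frac12\sqrt{\kappa_{\min}\kappa_{\max}},\qquad\text{with}\qquad \rho(L(\alpha_{\rm opt}))=\frac{\sqrt{\kappa_{\max}}-\sqrt{\kappa_{\min}}}{\sqrt{\kappa_{\max}}+\sqrt{\kappa_{\min}}}. \tag{2.5}$$

*Proof* The derivation of (2.2) is valid for all $\alpha>0$. It shows that the eigenvalues of $L(\alpha)$ are $n$ zeros and those of $P^{-1}Q$. From $Tx_j=\mu_jWx_j$ we get $Cx_j=\mu_j^2Wx_j$, and therefore

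$$Px_j=(\beta+\kappa_j)Cx_j,\qquad Qx_j=(\beta-\kappa_j)Cx_j .$$

Here $\beta+\kappa_j>0$, since $\beta>-1$ and $\kappa_j>1$. This proves (2.4), and $|\lambda_j|<1$ holds exactly when $\beta>0$. For $\beta>0$,

$$\rho(L(\alpha))=\max\left\{\frac{\beta-\kappa_{\min}}{\beta+\kappa_{\min}},\ \frac{\kappa_{\max}-\beta}{\kappa_{\max}+\beta}\right\}.$$

The first term is strictly increasing in $\beta$ and the second is strictly decreasing. They are equal at $\beta=\sqrt{\kappa_{\min}\kappa_{\max}}$, which gives (2.5). ∎

**Remark 2.4** Two statements in [11] need correction; neither affects its Theorem 2.4.

First, the eigenvalues of $L(\alpha)$ need not be nonnegative, as is asserted after that theorem. For $\alpha=1$, every $\lambda_j$ in (2.4) is negative.

Second, let $a_1,a_n$ and $b_1,b_n$ be the largest and smallest eigenvalues of $W$ and $C$, respectively. The parameter in [11, Theorem 2.5] is

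$$\frac12+\frac12\sqrt{\Big(1+\frac{a_n}{b_1}\Big)\Big(1+\frac{a_1}{b_n}\Big)}. \tag{2.6}$$

This is (2.5) with $\kappa_{\min}$ and $\kappa_{\max}$ replaced by the endpoints of the interval $[1+a_n/b_1,\,1+a_1/b_n]$, which contains every $\kappa_j=1+x_j^TWx_j/x_j^TCx_j$. So (2.6) minimizes an upper bound for the spectral radius. It need not minimize the spectral radius itself; see Example 4.1.

## 3 Krylov subspace acceleration

When $M(\alpha)$ serves as a preconditioner for GMRES, the relevant matrix is $M(\alpha)^{-1}A=I-L(\alpha)$. The next result recovers the eigenvalues in [11, Theorem 3.1] and adds a termination bound. For a similar bound for a different preconditioner, see [8, Theorem 5].

**Theorem 3.1** *Under the assumptions of Theorem 2.3, the eigenvalues of $M(\alpha)^{-1}A$ are $n$ ones and the positive numbers*

$$\frac{2\kappa_j}{\beta+\kappa_j}=\frac{2x_j^TWx_j+2x_j^TCx_j}{x_j^TWx_j+2\alpha\,x_j^TCx_j},\qquad j=1,\dots,n.$$

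*If the $\kappa_j$ take $d$ distinct values, then full preconditioned GMRES terminates in at most $d+1$ steps in exact arithmetic.*

*Proof* The eigenvalues follow from (2.4) and $Cx_j=\mu_j^2Wx_j$. By (2.2), the range of $L(\alpha)$ lies in the subspace $z=0$, on which $L(\alpha)$ acts as $P^{-1}Q$. This matrix has the eigenbasis $x_1,\dots,x_n$, so it is annihilated by a nonzero polynomial $\varphi$ of degree at most $d$. Hence $\varphi(L(\alpha))L(\alpha)=0$. The nonsingular matrix $I-L(\alpha)$ therefore has a minimal polynomial of degree at most $d+1$, and this degree bounds the number of GMRES steps. ∎

## 4 Examples

Both examples are exact calculations. Numerical experiments with the method are reported in [11].

**Example 4.1** Let $W=T=\operatorname{diag}(1,4)$. Then $C=W$ and $\kappa_1=\kappa_2=2$, so $\alpha_{\rm opt}=\frac32$ and $\rho(L(\frac32))=0$. In particular, the case $\lambda=0$ in the proof of Theorem 2.1 does occur. Formula (2.6) gives $\alpha=\frac74$, for which $\rho(L(\frac74))=\frac19$.

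**Example 4.2** ([11, Example 4.1]) Let $\tau>0$, let $K$ be the five-point discretization of the negative Dirichlet Laplacian, and let

$$W=K+\frac{3-\sqrt3}{\tau}I,\qquad T=K+\frac{3+\sqrt3}{\tau}I .$$

Each $\mu_j$ has the form $(t+3+\sqrt3)/(t+3-\sqrt3)$, where $t>0$ is an eigenvalue of $\tau K$. Thus $1<\mu_j<2+\sqrt3$ and $8-4\sqrt3<\kappa_j<2$. The geometric mean of the last two bounds is $2\sqrt3-2$. Taking this value for $\beta$, that is, $\alpha=\sqrt3-\frac12\approx1.232$, we obtain from (2.4)

$$\rho(L(\alpha))<\frac{2}{\sqrt3}-1<0.155$$

for every mesh size and every $\tau>0$. This parameter agrees with the value $1.23$ quoted in [11].

## 5 Conclusions

For symmetric positive definite $W$ and symmetric nonsingular $T$, adding the two equations of a PS step, after multiplying the second by $T$, makes the iteration block triangular. The convergence theorem of Zhang and Zheng and their spectral radius formula then follow from one Rayleigh quotient. The same reduction shows that the condition $\alpha>\frac12$ is sharp and gives the exact optimal parameter.
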